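# Identifying Optimal Conditional Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional plan sets several action variables, each in response to its own covariates. This paper determines when a plan of maximal expected utility can be found from a causal graph with hidden variables, given the observed joint distribution, fully recorded experiments, or both. We give a polynomial-time graphical test and prove that it is necessary and sufficient. Domains are finite, distributions are positive, and identifiability is required for all domains and all utility functions of given arguments. The covariate sets must respect acyclicity and contain no actions, and are otherwise arbitrary. This covers perfect recall, plans with limited memory, and teams whose members see different covariates. In the same setting we obtain complete criteria for the identifiability of the optimal value and for whether an observation can improve a plan.

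## 1 Introduction

[Tian, 2004] gave a procedure for identifying conditional causal effects $P_t(s|c)$, with conditional plans as the intended application. Its central observation is that an unidentifiable factor does no harm if it cancels between $P_t(s,c)$ and $P_t(c)$. The identification of effects has since been settled for observational data [Huang and Valtorta, 2006, Shpitser and Pearl, 2006] and for fully recorded experiments [Lee *et al.*, 2019, Kivva *et al.*, 2022, Kivva *et al.*, 2023]. There is also a developed theory for evaluating plans [Pearl and Robins, 1995, Tian, 2008, Shpitser and Sherman, 2018].

Plans are evaluated so that one can be chosen, and choosing is a different identification problem. A plan that cannot be evaluated may be provably no better than one that can. A factor that changes the value of every plan may leave the best plan unchanged. On the other hand, an action may need an observation that says nothing about the outcome, because it predicts what another action will do. The mechanism behind that observation then matters.

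[Dawid and Didelez, 2008] compared sufficient graphical conditions for identifying optimal sequential decisions. That an optimum can be identified without its value has been shown under instrumental-variable assumptions [Cui and Tchetgen Tchetgen, 2020] and for unit selection [arXiv:2612.10612]. We know of no complete graphical criterion for optimal plans.

One obstacle is present even without hidden variables: we must know which observations can improve a plan. Some can be discarded by d-separation [Lauritzen and Nilsson, 2001]. That test is complete for soluble diagrams, which can be solved one decision at a time [van Merwijk *et al.*, 2022]. For other diagrams, [Lee and Bareinboim, 2020] give further sufficient conditions for discarding observations, and [Carey *et al.*, 2024] prove a partial converse and leave completeness open.

We solve both problems for plans whose rules read only non-action variables. No solubility is assumed, and actions may signal to one another through their effects. Our procedure starts with rules that read nothing and adds observations until it reaches a fixed point. It then applies Tian's cancellation idea once for each action. Theorem 1 shows that the fixed point consists exactly of the observations that can matter. Theorem 2 shows that an optimal plan is identifiable exactly when every factor surviving the cancellation is identifiable.

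Section 2 states the problem and Section 3 reviews the identification of factors. Section 4 derives the procedure, Section 5 proves it complete, and Section 6 lists open questions.

## 2 Notation and Problem Formulation

Let $G$ be an acyclic causal graph over observed variables $V$. Each bidirected edge stands for a hidden root variable with two children.[^1] A *model* assigns finite domains, independent distributions to the hidden variables, and a mechanism $P(v_i|pa_i,u^i)$ to each observed variable. We require $P(v)>0$. For $A\subseteq V$, let

$$Q[A](v)=P_{v\setminus a}(a)=\sum_u P(u)\prod_{V_i\in A}P(v_i|pa_i,u^i).$$

Note that $Q[A]\ge P(v)>0$. The *data* are the functions $Q[A]$ for $A$ in a given list $\mathcal A$. Observational data correspond to $A=V$.

A *planning problem* specifies:

- a partition of $V$ into *actions* $T$, variables $W$ *held* at given values $w$ by intervention, and *chance variables* $N$;
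- an *information set* $Z_X\subseteq N$ for each action $X$;
- the arguments $S\subseteq N\cup T$ of a known real utility function $\mu(s)$.

The *plan graph* $H$ contains $N$, $T$, the hidden variables and a utility node $Y$. Chance variables keep their parents outside $W$. The parents of an action $X$ are $Z_X$, and those of $Y$ are $S$. We assume that $H$ is acyclic.

A *plan* $g$ consists of rules $x=g_X(z_X)$. Its *value* $J(g)$ is the expected utility when these rules replace the mechanisms of $T$ and $W$ is held at $w$.

**Definition 1.** *An optimal plan is* identifiable *if, for all finite domains, all $w$ and $\mu$, and every model $M$, some plan is optimal in every model with the same data as $M$. The* optimal value *is identifiable if, under the same quantifiers, all these models agree on $\max_g J(g)$.*

Stochastic plans add nothing. Such a plan is a mixture of deterministic plans, and it is optimal only if they all are. The definition also covers an action $X$ that observes an earlier action $X'$ along with everything $X'$ observed, since the rule for $X'$ can be substituted into the rule for $X$. Perfect recall is therefore included. Holding the early treatments fixed gives the problem of optimally continuing a treatment course.

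[^1]: Hidden variables with more children, pairwise joined by bidirected edges, change none of the results. Our counterexamples do not need them. In Section 4 such a variable can be added as a node. If it falls in $\Delta_X$, so do the two-child hidden variables linking its children in $R$ to its other children. It therefore reaches no new observed variables, either as neighbors or by routes.

## 3 Q-factors and Their Identification

Write $G_A$ for the subgraph induced by $A$. Its *c-components* are its connected components under bidirected edges. The function $Q[A]$ is the product of the $Q[C]$ over these components, and $Q[C]$ depends only on $C$ and its parents.

Let $G_C$ be a single c-component and let $C\subseteq A$. The algorithm Identify [Tian and Pearl, 2003; Tian, 2004, Figure 1], applied within $G_A$, runs in polynomial time. It either expresses $Q[C]$ in terms of $Q[A]$, or stops at a set $F$ with $C\subsetneq F\subseteq A$ such that $G_F$ is a single c-component and every member of $F$ is an ancestor of $C$ in $G_F$. Call $C$ *computable* if the first outcome occurs for some $A\in\mathcal A$ containing $C$.

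The next lemma is the completeness result of [Lee *et al.*, 2019, Kivva *et al.*, 2022] in the form we need. We include a short proof.

**Lemma 1.** *If $C$ is not computable, there are models $M_1,M_2$ with the same data and different $Q[C]$ in which no mechanism reads a variable of $C$.*

*Proof.* Let $F_1,\dots,F_m$ be the sets at which Identify stops, one for each $A\supseteq C$. Fix a bidirected spanning tree $\tau$ of $C$. For each $k$, extend $\tau$ to a spanning tree of $F_k$, put an independent fair $k$-bit on each added edge, and let each $v\in F_k\setminus C$ choose a child in $F_k$.

For $v\in F_k$, let $\sigma_k(v)$ be the sum modulo 2 of the $k$-bits on its incident edges and the $k$-bits of the variables that chose it. Each $v\in F_k\setminus C$ takes $\sigma_k(v)$ as its own $k$-bit. These bits determine the edge bits, working inward from the leaves, so they are jointly uniform. Variables outside $C$ and the $F_k$ are constant.

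Put $a_k=\sum_{c\in C}\sigma_k(c)$. If no member of $F_k$ is intervened on, all terms cancel and $a_k=0$. If all of $V\setminus C$ is intervened on, the $a_k$ are independent fair bits.

In $M_1$ the members of $C$ are independent fair bits. In $M_2$ each edge of $\tau$ carries a fair bit and a uniform subset of $\{1,\dots,m\}$, and a chosen root of $C$ privately draws one more subset. If the subsets available to $c$ disagree, $c$ is a fair bit. If they all equal $I$, then $c$ adds its $\tau$-bits to $\sum_{k\in I}\sigma_k(c)$, adds $|I|$ if it is the root, and flips the result with probability $1/3$.

Condition on all the $k$-bits. In $M_2$ the parity of any nonempty proper subset of $C$ is unbiased, since an edge of $\tau$ leaves it. The bias of the parity of $C$ is a positive constant times

$$\sum_I(-1)^{|I|+\sum_{k\in I}a_k}=\prod_k\bigl(1-(-1)^{a_k}\bigr).$$

This vanishes in each available experiment with $A\supseteq C$, so the models have the same data. It has mean 1 under intervention on $V\setminus C$, so they differ on $Q[C]$. Both models are positive. ∎

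## 4 Identifying Optimal Plans

We begin with an example. Let $G$ have the edges

$$O_1\to O_2\to O_3,\qquad X_0\to O_3,\qquad X_0\leftrightarrow O_3,\qquad O_1,X_0,X_1,X_2\to E.$$

The data are observational, the actions are $X_0,X_1,X_2$, and $S=\{E\}$. Take

$$Z_{X_0}=\emptyset,\qquad Z_{X_1}=\{O_1,O_3\},\qquad Z_{X_2}=\{O_1,O_2\}.$$

The factor $Q[\{O_3\}]$ is unidentifiable, so some plans cannot be evaluated. Neither $O_2$ nor $O_3$ can be discarded by d-separation, because each is connected to $E$ through the other action. Yet both actions see $O_1$, and given $O_1$ the other observations are only shared noise. An optimal plan can ignore them.

Now remove $O_1$ from $Z_{X_2}$. Then $X_2$ has a reason to use $O_2$. This gives $X_1$ a reason to use $O_3$, and the unidentifiable factor matters. The example suggests building up the useful observations from the empty set.

### 4.1 The observations that matter

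Let $K=(K_X)$ be a family with $K_X\subseteq Z_X$. A *$K$-plan* is a plan in which each $g_X$ reads only $K_X$. We use the following notions, all relative to $K$.

- The graph $G^K$ is obtained from $H$ by deleting each action $X$ and making $K_X$ parents of every child of $X$. The *family* of a node consists of the node and its parents in $G^K$.
- $R$ consists of $Y$ and its ancestors in $G^K$, hidden ones included, and $D=R\cap N$.
- Two nodes of $R$ are *adjacent* if they lie in the family of a single node of $R$. Paths and connected components refer to this adjacency, unless they are called directed.
- An action is *active* if it has a child in $R$.
- For active $X$, $\Delta_X$ is the connected component of $Y$ in $R\setminus Z_X$, and $\Sigma_X=R\setminus\Delta_X$.
- For $q\in N\setminus R$, there is a *step* $p\Rightarrow q$ if $p$ is a parent of $q$ in $G^K$, or if $p\in Z_{X'}$ for an inactive action $X'$ that is a parent of $q$.
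- A *route* for $X$ is a sequence of one or more steps that starts in $\Delta_X$, ends in $Z_X$, and meets $Z_X$ only at its end.

Informally, $\Delta_X$ is what $X$ would like to know and does not see. Start with every $K_X$ empty, and apply the following rules to active actions, one addition at a time, for as long as possible.

**(a)** If $O\in Z_X\setminus K_X$ is adjacent to $\Delta_X$, add $O$ to $K_X$.

**(b)** If $O$ ends a route for $X$, add $O$ to $K_X$.

Throughout, $K_X\subseteq R$ for active $X$, and $K_X=\emptyset$ for inactive $X$. In particular, rule (b) always adds a new element.

For the rest of this section, $K$ is the final family. No routes remain, and every neighbor of $\Delta_X$ outside it lies in $K_X$. Two facts follow for active actions $X,X'$.

**(F1)** Every node of $\Sigma_X$ is an ancestor of $X$ in $H$. Indeed, a directed path from it to $Y$ in $G^K$ must enter $\Delta_X$ from $K_X$.

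**(F2)** If $\Delta_X\cap K_{X'}=\emptyset$, then $\Sigma_{X'}\subseteq\Sigma_X$. Indeed, $\Delta_X$ is connected and contains $Y$, and it could leave $\Delta_{X'}$ only through $K_{X'}$.

Write each chance variable outside $R$ as a function of its parents and an independent noise. Let $\omega$ collect these noises and the hidden variables outside $R$.

**Lemma 2.** *Under any plan, each active action $X$ is a function of $\omega$ and the values of $\Sigma_X$.*

*Proof.* Use induction over the active actions in a topological order of $H$. Let $\Lambda$ consist of the nodes of $N\setminus R$ from which $Z_X$ is reached in zero or more steps. Since $Z_X\subseteq\Sigma_X\cup\Lambda$, it suffices to express each $q\in\Lambda$ in terms of $\omega$ and $\Sigma_X$. We do so in topological order.

There is no route, so every node of $R$ with a step to $q$ lies in $\Sigma_X$. Thus the chance and hidden parents of $q$, and the information sets of its inactive action parents, lie in $\Sigma_X$, in $\omega$, or earlier in $\Lambda$. An active parent $X'$ of $q$ precedes $X$ and has $K_{X'}\subseteq\Sigma_X$. By (F2) and induction, it too is a function of $\omega$ and $\Sigma_X$. ∎

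A *relaxed plan* lets each active $X$ be any function of $\Sigma_X$, hidden variables included. Its value is well defined by (F1). It is the sum, over the values of $R\setminus\{Y\}$, of $\mu$ times the product of the mechanisms of these nodes, with the rules substituted for the actions. The next proof fixes irrelevant variables at their best values, a device also used by [Lee and Bareinboim, 2020].

**Lemma 3.** *For every plan or relaxed plan, some $K$-plan has at least the same value.*

*Proof.* By Lemma 2, the value of a plan is an average over $\omega$ of values of relaxed plans. So consider a relaxed plan. We convert its rules in topological order. Suppose each active action $X'$ before $X$ already reads only $K_{X'}$.

Let $\Omega$ be a connected component of $\Sigma_X\setminus K_X$, and let $B$ be its set of outside neighbors. Then $B\subseteq K_X$. A node of $R$ whose family meets $\Omega$ has its whole family in $\Omega\cup B$. By (F1) it precedes $X$, so its action parents have been converted. The mechanisms of these nodes therefore multiply to a function $\psi(o,b)\ge0$ of the values $o$ of $\Omega$ and $b$ of $B$.

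The other mechanisms and the utility involve $\Omega$ only through the rules of actions $X'$ at or after $X$. For such an action, $K_{X'}\cap\Omega=\emptyset$, since otherwise a child of $X'$ in $R$ would precede $X$. As $\Omega$ is connected, there are two cases:

- $\Omega\subseteq\Delta_{X'}$, and $X'$ does not read $\Omega$;
- $\Omega\cup B\subseteq\Sigma_{X'}$, and $X'$ is allowed to read $B$.

Summing out the remaining variables writes the value as $\sum_{o,b}\psi(o,b)\Phi(o,b)$, where $o$ enters $\Phi$ only through rules of the second kind. Let $h(b)$ maximize $\Phi(\cdot,b)$, and replace $o$ by $h(b)$ in those rules. The result is a relaxed plan of value $\sum_{o,b}\psi(o,b)\Phi(h(b),b)$, which is no smaller. After this is done for every component $\Omega$, the rule for $X$ reads only $K_X$. ∎

### 4.2 Cancellation

The value of a $K$-plan is

$$J(g)=\sum_d\mu(s)\prod_C Q[C],\tag{1}$$

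where $C$ ranges over the c-components of $G_D$ and the rules are substituted for the actions.

Say that $C$ is *retained for* an active action $X$ if the family of some member of $C$ meets $\Delta_X$. Hidden variables never belong to $Z_X$. Following the bidirected edges of $C$, we see that in this case every hidden parent of $C$ lies in $\Delta_X$, and the family of every member of $C$ meets $\Delta_X$. Call $C$ *retained* if it is retained for some active action, and *cancelled* otherwise.

**Lemma 4.** *Every $K$-plan that maximizes*

$$\sum_d\mu(s)\prod_{C\text{ retained}}Q[C]\tag{2}$$

*among $K$-plans is optimal among all plans.*

*Proof.* Let $B$ consist of the chance variables in the families of members of cancelled components. Then $B\subseteq\Sigma_X$ for every active $X$. An action parent of a node of $D$ is active, so by (F1) no cancelled component has an action parent. Hence (1) takes the form

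$$J(g)=\sum_b\theta(b)\Phi_g(b),$$

where $\theta>0$ is the product of the cancelled factors and does not depend on $g$. Expression (2) is $\sum_b\Phi_g(b)$.

For each $b$, choose a $K$-plan $g^b$ maximizing $\Phi_g(b)$. Reading $b$ and then following $g^b$ is a relaxed plan. By Lemma 3, some $K$-plan attains $\sum_b\theta(b)\max_g\Phi_g(b)$. Since $\theta>0$, this plan maximizes $\Phi_g(b)$ for all $b$ at once. Every maximizer of (2) must then do the same, so it maximizes (1). Lemma 3 shows that it is optimal among all plans. ∎

This gives the following procedure.

> **Algorithm 1 (Identifying an optimal plan)**
>
> INPUT: $G$, the list $\mathcal A$, and a planning problem.
>
> OUTPUT: an objective computable from the data, or FAIL.
>
> *Phase 1.* Starting from empty sets, apply rules (a) and (b) until neither applies.
>
> *Phase 2.* Find the c-components of $G_D$ and mark those that are retained.
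>
> *Phase 3.* If some retained component is not computable, output FAIL. Otherwise output (2), with each factor expressed by Identify.

Phase 1 makes at most $\sum_X|Z_X|$ additions, each found by graph search. The algorithm therefore runs in polynomial time. Numerically maximizing its output is a separate task.

**Theorem 1.** *In every model, and for every utility, some $K$-plan is optimal. For each $O\in K_X$, there are a model and a utility for which every plan whose rule for $X$ ignores $O$ is suboptimal. In particular, $K$ does not depend on the order of the additions.*

**Theorem 2.** *Consider a planning problem as defined in Section 2.*

*(i) An optimal plan is identifiable if and only if every retained c-component of $G_D$ is computable. In that case every $K$-plan maximizing (2) is optimal in all models that agree with the data.*

*(ii) The optimal value is identifiable if and only if every c-component of $G_D$ is computable.*

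Lemmas 3 and 4 and Eq. (1) prove the first sentence of Theorem 1 and both "if" statements. The rest is proved in Section 5.

**Corollary 1.** *If the observational distribution is available and $W=\emptyset$, then an optimal plan is identifiable exactly when the optimal value is.*

*Proof.* Let $C$ be cancelled. If $G$ had a directed path from an action to $C$, the last action on it would be active, contradicting (F1). So $C$ and its ancestors in $G$ form a subset $A$ of $D$, and $C$ is a c-component of $G_A$. Then $Q[A]=P(a)$, and $Q[C]$ is identifiable by the Q-decomposition [Tian, 2004, Lemma 1]. By Lemma 1 above, $C$ is computable. The two criteria of Theorem 2 therefore coincide. ∎

We return to the example. With the original information sets, Phase 1 stops at $K_{X_1}=K_{X_2}=\{O_1\}$, and an optimal plan is identifiable.

With $Z_{X_2}=\{O_2\}$, rule (a) adds $O_1$ to $K_{X_1}$ and rule (b) adds $O_2$ to $K_{X_2}$. This puts $O_2$ in $\Delta_{X_1}$, so $O_3$ is added to $K_{X_1}$. The component $\{O_3\}$ is retained and the algorithm fails.

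Finally, hold $X_0$ fixed, add the edge $O_3\to E$, and take $Z_{X_1}=\{O_1,O_2,O_3\}$ and $Z_{X_2}=\{O_2,O_3\}$. Now $O_3\in D$, but $\{O_3\}$ is cancelled. The optimal value is unidentifiable, while an optimal plan is found by maximizing

$$\sum_{o_1,o_2,o_3,e}\mu(e)P(o_1)P(o_2|o_1)P(e|o_1,o_3,x_0,x_1,x_2).$$

## 5 Completeness of the Procedure

We first build a counterexample in $G^K$, where each action automatically passes $K_X$ to its children. We then undo the additions of Phase 1 in reverse order. Each automatic transmission is replaced by a report that the action has an incentive to make truthfully.

Checking a report against a hidden table is the idea behind authentication codes [Gilbert *et al.*, 1974], and it appears in the constructions of [van Merwijk *et al.*, 2022, Carey *et al.*, 2024]. The difficulty here is that actions can collude by signalling. We prevent this by adding slight noise to all existing channels and then imposing a task that tolerates no error. A channel with full support is useless for such a task [Shannon, 1956].

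### 5.1 Games

Fix *base models* $M_1,M_2$ with the same data, and a possibly empty set $C\subseteq N$ that none of their mechanisms reads. Let $K$ be any stage of Phase 1. A *game at $K$* extends both base models in the same way, as follows.

- Chance variables, actions and hidden variables receive finitely many *extra* coordinates, each with a finite range. The value of a variable consists of its base value and its extra coordinates. For a member of $C$, the base value is drawn internally but is left out of the value.
- Extra coordinates of distinct hidden variables are independent of one another and of the base model.
- Extra coordinates of a chance variable are drawn by a kernel common to both models. It may read the variable's own base value, the values of its action parents and of its chance parents in $G^K$, and the extra coordinates of its hidden parents.
- The utility reads the parents of $Y$ in $G^K$ and the actions in $S$. It may use private randomness, which is averaged out.

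A plan chooses the whole value of each action $X$ from the values of $Z_X$. Write $J_1,J_2$ for its values over the two base models, and $\|\mu\|$ for the largest absolute payoff. Since $Q[N]>0$, a given plan makes the same observed configurations possible in both.

*Smoothing* replaces the extra coordinates of each chance variable by uniform noise with a small probability. It changes the values of all plans by an arbitrarily small amount. Afterwards every configuration of the chance variables has positive probability, whatever the actions are.

A smoothed game at the empty family gives two models for $G$, once the natural mechanisms of the actions draw their extra coordinates uniformly. For each $A$, the new $Q[A]$ is obtained by multiplying the base $Q[A]$ by a positive function common to both models and summing out the base values of $A\cap C$. The two models are therefore positive and have the same data.

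We use two devices.

- A node of $R$ *publishes* a quantity by having it copied into fresh coordinates along a directed path of $G^K$ to $Y$. An active action publishes through a child in $R$.
- A *tap* is built on a path $r_0,\dots,r_k=Y$ inside $\Delta_X$. Each $r_j$ draws and stores an independent *label* $\ell_j$ in a cyclic group. For each $j<k$, a node of $R$ whose family contains $r_j$ and $r_{j+1}$ publishes $\ell_j-\ell_{j+1}$.

From a tap, $Y$ recovers $\ell_0$. The action $X$ may see differences, but it sees no label.

### 5.2 A counterexample at the final family

**Lemma 5.** *Let $K$ be the final family and $C$ a c-component of $G_D$ that is not computable. There is a game at $K$ with $\max J_1\neq\max J_2$. If $C$ is retained, there is a game at $K$ with*

$$\max(J_1+J_2)<\max J_1+\max J_2.\tag{3}$$

*Proof.* Take the base models from Lemma 1. After exchanging them if necessary, choose a base configuration $b^*$ and a number $\alpha$ with

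$$Q_1[C](b^*)>\alpha>Q_2[C](b^*).$$

Hold $W$ at $b^*_W$. Publish the base values of $D\setminus C$ and of the active actions. Impose a penalty whenever the base value of an active action differs from $b^*$. There are finitely many plans, so with a large enough penalty no optimal plan incurs it. We consider only plans that never do.

For the first claim, also publish $b_C$, and pay

$$\rho=\mathbf 1\{b_{D\setminus C}=b^*_{D\setminus C}\}\,\bigl(\mathbf 1\{b_C=b_C^*\}-\alpha\bigr).$$

The optimal value over $M_i$ is $Q_i[D\setminus C](b^*)\,(Q_i[C](b^*)-\alpha)$. This is positive for $i=1$ and negative for $i=2$.

For the second claim, let $C$ be retained for $X$. For each $c\in C$, identify its base domain with a cyclic group. Build a separate tap, with uniform labels in this group, starting at a node of $\Delta_X$ in the family of $c$. Let $c$ publish $b_c+\ell_0$ instead of $b_c$. Then $Y$ still recovers $b_C$. Give $X$ an extra bit $a$, publish it, and pay $a\rho$.

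Let $\zeta$ consist of the base values of the hidden parents of $C$ and the private base noises of $C$. The values $b_{D\setminus C}$ do not depend on $\zeta$. This is because $C$ is a c-component of $G_D$, no base mechanism reads $C$, and the active actions have constant base values. The published differences and masked values are jointly uniform and independent of all base randomness.

The argument of Lemma 2 applies, since nothing outside $R$ has changed. So $a$ is a function of $\omega$ and $\Sigma_X$. The set $\Sigma_X$ holds no label and no hidden parent of $C$, and by (F1) it holds no copy of $a$. Hence $(a,b_{D\setminus C})$ is independent of $\zeta$. When the parents of $C$ are at $b^*$, the value $b_C$ is a function of $\zeta$ with distribution $Q_i[C]$. Therefore

$$J_i(g)=\pi_i(g)\,\bigl(Q_i[C](b^*)-\alpha\bigr),\qquad \pi_i(g)=\Pr\nolimits_i\bigl(a=1,\ b_{D\setminus C}=b^*_{D\setminus C}\bigr).$$

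An optimal plan over $M_1$ has $\pi_1>0$, and an optimal plan over $M_2$ has $\pi_2=0$. But $\pi_1(g)$ and $\pi_2(g)$ vanish together. No plan is optimal in both, which is (3). ∎

### 5.3 Undoing one addition

Say that a new game, with values $J_i'$, *$\varepsilon$-simulates* an old one if both of the following hold.

1. For every old plan $g$, some new plan $g'$ has $J_i'(g')\ge J_i(g)-\varepsilon$ for $i=1,2$.
2. For every new plan $g'$, some old plan $g$ has $J_i(g)\ge J'_i(g')-\varepsilon$ for $i=1,2$. Moreover, each rule of $g$ ignores every variable that the corresponding rule of $g'$ ignores.

Simulations compose, and their errors add. Smoothing is a simulation with arbitrarily small error.

**Lemma 6.** *Let $K^+$ arise from $K$ by one application of rule (a) or (b). For every $\varepsilon>0$, every game at $K^+$ is $\varepsilon$-simulated by a game at $K$.*

*Proof.* Suppose $O$ was added to $K_X$. All graph notions below refer to $K$. Smooth the given game, and call its coordinates *old*.

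**Wires.** Under rule (a), choose $c\in R$ whose family contains $O$ and some $r\in\Delta_X$. Choose also a path from $r$ to $Y$ in $\Delta_X$.

Under rule (b), put $c=O$. Choose a route from some $r\in\Delta_X$ to $O$, and a path from $r$ to $Y$ in $\Delta_X$, with the fewest nodes in total. For each step of the route that is not an edge of $G^K$, choose an inactive action that provides it, and call this action a *messenger*. Among the nodes of the path and the route, a messenger observes only the one at which its step starts. Any other node of the path, or an earlier node of the route, would give a shortcut. Later nodes of the route are its descendants.

A *wire* is a tap with binary labels on the chosen path. Its *bit* is $\kappa=\ell_0$. Under rule (b), this bit is also copied into the interior nodes of the route. In either case $c$ and $Y$ can read $\kappa$, and $X$ observes neither a label nor one of these copies. For the moment we let the copying cross the messengers' steps as if they were edges, and call such a wire *ideal*.

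**Stage 1: a truthful report.** Add an independent ideal wire, with bit $\kappa_o$, for each old value $o$ of $O$. The node $c$ computes $\phi=\kappa_o$ for the actual old value $o$. Give $X$ a new coordinate, its *report* $o'$. The children of $X$ now read this report in place of the transmitted copy of $O$.

Under rule (a), $c$ publishes $\phi$, and we put $\phi'=\phi$. Under rule (b), $O$ stores $\phi$, and the report includes a bit $\phi'$. A child of $X$ in $R$ tosses an *audit* coin, and publishes the report on heads and a blank on tails. On an audit, a penalty $L$ is charged if $\kappa_{o'}\ne\phi'$.

Let the *default* event be that every new label is 0 and there is no audit. Give the labels and the coin distributions of full support under which this event has probability at least $1-\delta$.

An old plan, extended by truthful reporting, keeps its values exactly. This proves condition 1. For condition 2, take a new plan $g'$. Obtain $g$ by setting all new observed coordinates to their default values and dropping the report.

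Suppose that for some configuration $\xi$ of the old chance coordinates, with all labels 0, the action $X$ reports $o'\neq o$. Compare this with the configuration that has the same $\xi$, all labels of wire $o'$ equal to 1, and all other labels 0. The differences are zero in both, and $\phi=0$ in both. Audit coordinates occur only at descendants of $X$. So $X$ makes the same report in both, and an audit penalizes one of the two.

Both configurations have positive probability together with an audit. Other actions may react to the labels, but smoothing makes $\xi$ possible whatever they do. There are finitely many plans, so for large $L$ every such $g'$ has $J_i'(g')\le-\|\mu\|\le J_i(g)$, where $\mu$ is the old utility.

Any other $g'$ reports truthfully on the default event. Conditional on that event, the game runs as the old game does under $g$. Hence $J_i'(g')\le J_i(g)+2\delta\|\mu\|$. This proves condition 2, and it proves the lemma if there are no messengers.

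**Stage 2: faithful messengers.** Suppose there are $m\ge1$ messengers. We replace the ideal wires one at a time. Before each replacement, smooth all extra chance coordinates except those of the wires that are still ideal. Those wires are independent of one another and are unaffected by actions.

Consider the wire being replaced, with bit $\kappa$, and make these changes.

- Each messenger receives a new bit. The next node of the route reads that bit instead of its predecessor's, and resets it to 0 with probability $\eta>0$.
- The node $O$ receives a new coordinate $e$. With probability $\eta$ it shows the bit arriving at $O$, and otherwise it is 0.
- The action $X$ receives a new bit $y$, which is published.

Let $\mathcal E$ be the event that $\kappa=1$, no reset occurs, and $O$ shows the arriving bit. Its probability is the same for all plans and both base models. Define

$$\Psi=y\bigl(\kappa-\lambda(1-\kappa)\bigr)-\Pr(\mathcal E).$$

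Choose $\lambda$ so large that $\mathbb E\Psi<0$ whenever the event $\{y=1,\kappa=0\}$ has positive probability.

Fix a plan that avoids this event. Let a *context* $\xi$ specify the observed base values and smoothed coordinates of the chance variables, the labels of the other ideal wires, and the differences of this wire. Every context is possible together with either value of $\kappa$ and any outcome of the new coins. Given $\xi$, the $j$th messenger applies a map $f_j:\{0,1\}\to\{0,1\}$ to the one bit of this wire that it sees. The input of $f_1$ is $\kappa$. Likewise $X$ applies a map $f_{m+1}$ to $e$.

We claim that if $y=1$ is possible in context $\xi$, then every $f_j$ is the identity. Argue downward from $j=m+1$, with the later maps already identities. An output 1 from $f_j$ can then produce $y=1$, and an output 0 cannot. The input 0 can reach $f_j$ when $\kappa=0$, directly if $j=1$ and through a reset otherwise. So $f_j(0)=0$. Since $y=1$ is possible, $f_j(1)=1$.

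It follows that $y=1$ only on $\mathcal E$. Thus $\mathbb E\Psi\le0$ for every plan. Equality holds exactly when all the maps are identities in every context, and we call such a plan *faithful*.

Let $\mu$ now be the utility before this replacement, and add $\beta\Psi$ to it. For large $\beta$, every unfaithful plan has value at most $-\|\mu\|$ over both base models. Under a faithful plan the added term has mean zero. Moreover, outside an event of probability at most $(m+1)\eta$, the wire behaves as the ideal one and $e=y=0$.

Extend each old plan faithfully. Project each new plan by setting $e$ and the copies of $y$ to 0 and dropping the new action bits. These maps give a simulation with error $2(m+1)\eta\|\mu\|$, which is arbitrarily small.

When every wire has been replaced, each kernel reads only its permitted parents, so the result is a game at $K$. We made finitely many simulations, each with an error as small as we chose. ∎

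### 5.4 Proofs of the theorems

Apply Lemma 6 to the additions of Phase 1 in reverse order, and then smooth. Every game at the final family is thereby $\varepsilon$-simulated, for any $\varepsilon>0$, by two positive models for $G$ with the same data and a common utility on $S$. A simulation changes each $\max J_i$ by at most $\varepsilon$, and it changes $\max(J_1+J_2)$ by at most $2\varepsilon$.

*Proof of Theorem 2, necessity.* Start from the games of Lemma 5 and take $\varepsilon$ small. If some component of $G_D$ is not computable, we obtain models with the same data and different optimal values. If that component is retained, we obtain models with the same data that satisfy (3), and these have no common optimal plan. ∎

*Proof of Theorem 1, second claim.* Take base models in which every variable is constant, and let $C=\emptyset$. Give $O$ one extra fair bit and $X$ one extra bit. Since $O\in K_X$, a child of $X$ in $R$ can compare the two bits and publish the result. Pay 1 for agreement and 0 otherwise.

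The optimal value is 1, and every plan whose rule for $X$ ignores $O$ has value $1/2$. In the simulating model the optimal value is at least $1-\varepsilon$, while by condition 2 these plans have value at most $1/2+\varepsilon$. Any $\varepsilon<1/4$ suffices. ∎

## 6 Conclusion and Future Research

For plans whose rules read non-action variables, a polynomial-time graphical test decides whether an optimal plan is identifiable. When it is, the cancelled factors can be deleted from the expected utility without losing optimality. When it is not, two positive models agree on all the data and share no optimal plan.

Two restrictions deserve further study. First, we have not treated an action that observes another action exactly without observing that action's information. Such a channel cannot be smoothed, so the proof of Lemma 6 does not apply. Second, necessity is proved over all finite domains and all utilities on $S$. For fixed small domains, or for utilities known to be additive, our criterion remains sufficient, but further optimal plans may be identifiable.

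## References

- R. Carey, S. Lee and R. J. Evans (2024). Toward a complete criterion for value of information in insoluble decision problems. *Transactions on Machine Learning Research*.
- Y. Cui and E. Tchetgen Tchetgen (2020). On a necessary and sufficient identification condition of optimal treatment regimes with an instrumental variable. arXiv:2010.03390.
- A. P. Dawid and V. Didelez (2008). Identifying optimal sequential decisions. *UAI*. arXiv:1206.3245.
- E. N. Gilbert, F. J. MacWilliams and N. J. A. Sloane (1974). Codes which detect deception. *Bell System Technical Journal* 53.
- Y. Huang and M. Valtorta (2006). Pearl's calculus of intervention is complete. *UAI*. arXiv:1206.6831.
- Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash (2022). Revisiting the general identifiability problem. *UAI*. arXiv:2206.01081.
- Y. Kivva, J. Etesami and N. Kiyavash (2023). On identifiability of conditional causal effects. *UAI*. arXiv:2306.11755.
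- S. L. Lauritzen and D. Nilsson (2001). Representing and solving decision problems with limited information. *Management Science* 47.
- S. Lee and E. Bareinboim (2020). Characterizing optimal mixed policies: where to intervene and what to observe. *NeurIPS*.
- S. Lee, J. D. Correa and E. Bareinboim (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
- J. Pearl and J. Robins (1995). Probabilistic evaluation of sequential plans from causal models with hidden variables. *UAI*.
- C. E. Shannon (1956). The zero error capacity of a noisy channel. *IRE Transactions on Information Theory* 2.
- I. Shpitser and J. Pearl (2006). Identification of conditional interventional distributions. *UAI*. arXiv:1206.6876.
- I. Shpitser and E. Sherman (2018). Identification of personalized effects associated with causal pathways. *UAI*.
- J. Tian (2004). Identifying conditional causal effects. *UAI*. arXiv:1207.4161.
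- J. Tian (2008). Identifying dynamic sequential plans. *UAI*.
- J. Tian and J. Pearl (2003). On the identification of causal effects. Technical Report R-290-L, UCLA.
- C. van Merwijk, R. Carey and T. Everitt (2022). A complete criterion for value of information in soluble influence diagrams. *AAAI*.
- On identifying optimal units with partially specified causal models (2026). arXiv:2612.10612.
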